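# When Every Agent Interpolates: Exact Risk and Optimal Collaboration Graphs for Peer-to-Peer Personalized Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In DiPLe, each agent mixes its peers' models and then refits the mixture to its own data. We ask what the collaboration graph still contributes when this refitting is run to completion, and answer for overparameterized Gaussian linear regression. A closed group of agents with at most as many samples as parameters collapses to one shared model. Above this threshold, we determine the high-dimensional risk of every agent on an arbitrary directed graph, allowing different tasks, covariances, noise levels and sample sizes. For isotropic features, the formula describes a random walk that meets, on average, exactly as many samples as there are parameters. For a family of isotropic problems that includes all hierarchically clustered tasks, one graph is optimal for all agents simultaneously, in finite dimension. It is an electrical network with explicit effective resistances, and among otherwise identical peers it gives *less* weight to those with more data. Finally, we show that direction can help even among identical agents. On a grid where each agent has $\gamma$ samples per parameter, one-way links give excess risk of order $\sqrt\gamma$, while two-way links with comparable weights give at least order $1/\log(1/\gamma)$.**

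***Index Terms*—Personalized learning, Decentralized learning, Interpolation, Effective resistance.**

## I. Introduction

Personalized learning lets agents with different data distributions help one another without adopting a common model. One approach is to mix models. An agent takes a weighted average of its own model and those of others, and trains its own component so that the average fits its local data [2], [3]. In the DiPLe algorithm of Zheng, Naghizadeh and Yener [1], the weights form a directed collaboration graph, and the trained component is called the *mixture minimizer*.

The mixture minimizer can, however, undo the mixing. If its parameters are unconstrained and its weight is positive, it can move the average to any point. When the local loss has a unique minimizer, the fully trained mixture is therefore the local model, whatever the graph. The graph can affect this outcome only if many models fit the local data equally well. This is the situation of a device that has fewer samples than parameters.

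This raises our question: *if every agent refits its data exactly after every exchange, what do the agents learn, and which graph should they use?* Training loss cannot distinguish the graphs, since it is always zero. Neither can the generalization bound of [1], whose complexity terms are of order at least one in this regime.

For Gaussian linear regression, we obtain (1) the limit of the algorithm, including a sample threshold below which personalization disappears, (2) an exact asymptotic risk formula for all directed graphs above this threshold, and (3) for isotropic features and a broad family of tasks, the unique graph that is best for every agent.

We also find a new reason to use *directed* graphs. The reason given in [1] is that two agents may be unequally useful to each other. We show that on a sparse network, direction can give an unbounded gain among statistically identical agents. An interpolating agent's noise returns to it along two-way links, and one-way links carry that noise away.

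Section II discusses earlier work, and Section III specifies the model. Section IV states the results, and Section V evaluates them on examples. Complete proofs follow the references.

## II. Related Work

Averaging followed by projection is the constrained consensus iteration of Nedić et al. [4]. Mou et al. [5] used it to solve linear equations over directed graphs. Their analyses of this iteration assume that the agents' constraints have a common solution. Our convergence theorem is a simple variant of their results. Our main concern is the statistical quality of the limit when no common solution exists.

The risk of a single minimum-norm interpolator was determined by Hastie et al. [6]. Song et al. [8] treat one interpolator of pooled heterogeneous data, which is what our agents learn below the threshold. Random matrix analyses of multi-task learning [9], [10] couple tasks through a symmetric quadratic penalty, as do the graph methods of [11], [12]. On an undirected graph, our limit is a ridgeless relative of these estimators. On a general directed graph, it solves a nonsymmetric system that these analyses do not cover.

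The closest work on personalization is that of Cheng et al. [7]. They compute the risk of interpolating local data once, starting from a server's model, as the number of clients grows to infinity. They allow non-Gaussian features. We require Gaussian features, but treat any fixed number of agents, arbitrary directed topologies, and the feedback created by repeated exchange. Their isotropic formula is the large complete-graph limit of ours.

Optimal weights for averaging mean estimates appear in [13], [14], and the inverse task covariance is a known multi-task penalty [15]. Our optimality proof uses the classical argument for best linear unbiased prediction [16]. Its new ingredient is the identification of the limits of all directed graphs as competing predictors in one such problem. Our risk calculation adapts the leave-one-out method of random matrix theory [17] to nonsymmetric systems with exact constraints.

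## III. Problem Formulation and Algorithm

### A. Notation and problem formulation

There are $N\ge2$ agents. Agent $i$ holds $m_i$ samples, where $1\le m_i<d$, with
$$y_i=X_i\theta_i+\varepsilon_i .$$
The rows of $X_i\in\mathbb R^{m_i\times d}$ are $\mathcal N(0,\Sigma_i)$ with $\Sigma_i\succ0$. The entries of $\varepsilon_i$ are $\mathcal N(0,\sigma_i^2)$ with $\sigma_i>0$. All these variables are independent. Put $\gamma_i=m_i/d$. The risk of a model $w$ at agent $i$ is
$$\mathcal L_i(w)=\sigma_i^2+\|\Sigma_i^{1/2}(w-\theta_i)\|^2 .$$

A *collaboration graph* is a deterministic row-stochastic matrix $A=(\alpha_{ij})$ with $\alpha_{ii}>0$. It has an edge $i\to j$ when $\alpha_{ij}>0$. It is *undirected* if $\alpha_{ij}=\lambda_ic_{ij}$ for $i\ne j$, with $\lambda_i>0$ and symmetric *conductances* $c_{ij}\ge0$. We write $L=I-A$ and $\mathbf L=L\otimes I_d$.

A *class* is a strongly connected component. A class $\mathcal C$ is *closed* if no edge leaves it, and we put $\Gamma_{\mathcal C}=\sum_{i\in\mathcal C}\gamma_i$.

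### B. DiPLe with exact refitting

As in the analysis in [1], we hold the graph fixed. Suppose that each local model $w_i^r$ interpolates its data at the start of round $r$, so that local gradient steps leave it unchanged. Initialize the mixture minimizer at $w_i^r$.

Stage II of DiPLe then performs stochastic gradient descent on agent $i$'s squared loss, starting from $\sum_j\alpha_{ij}w_j^r$, with steps scaled by $\alpha_{ii}^2$. All steps lie in the row space of $X_i$. Training to zero loss therefore applies the orthogonal projection $P_i$ onto $\{w:X_iw=y_i\}$.

The local model and the mixture now tie in training loss. We keep the mixture, since the other choice amounts to training alone. This gives
$$w_i^{r+1}=P_i\Big(\sum_{j=1}^N\alpha_{ij}w_j^r\Big),\qquad w_i^0=0. \tag{1}$$
All our results concern (1). We do not analyze the data-dependent choice of weights in Stage I.

## IV. Analytical Results

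### A. Convergence of the mixture models

**Theorem 1.** *For every collaboration graph, almost surely, (1) converges geometrically to a limit $\hat w$.*

*(a) If $\mathcal C$ is closed and $\Gamma_{\mathcal C}\le1$, then all agents in $\mathcal C$ converge to the minimum-norm interpolator of their pooled data.*

*(b) If $\Gamma_{\mathcal C}>1$ for every closed class, then $\hat w$ is the unique solution of*
$$X_iw_i=y_i,\qquad \sum_jL_{ij}w_j\in\operatorname{row}(X_i),\qquad i\in[N]. \tag{2}$$

In case (a), there is no personalization within the class, and its weights are irrelevant. We study case (b). Multiplying a row of $L$ by a positive number does not change (2), so only each agent's relative weights on its peers matter.

### B. Generalization error of the limiting models

**Assumption 1.** Every closed class satisfies $\Gamma_{\mathcal C}>1$.

**Assumption 2.** As $d\to\infty$, the quantities $N,A,\gamma_i,\sigma_i$ are fixed, and $\|\theta_i\|$, $\|\Sigma_i\|$, $\|\Sigma_i^{-1}\|$ are bounded.

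For $\kappa\in(0,\infty)^N$, define the block matrices
$$\mathbf K=\operatorname{diag}(\kappa_i\Sigma_i),\qquad \mathbf H=(\mathbf L+\mathbf K)^{-1}\mathbf K .$$

**Theorem 2.** *Under Assumptions 1 and 2, for all large $d$ there is a unique $\kappa$ such that*
$$\operatorname{tr}\mathbf H_{ii}=m_i,\qquad i\in[N]. \tag{3}$$
*For this $\kappa$, put*
$$b_i=\|\Sigma_i^{1/2}((\mathbf H\theta)_i-\theta_i)\|^2,\qquad M_{ij}=\frac1{m_j}\|\Sigma_i^{1/2}\mathbf H_{ij}\Sigma_j^{-1/2}\|_F^2 .$$
*Then $M$ has spectral radius less than one, and the solution $\ell$ of*
$$\ell_i=\sigma_i^2+b_i+\sum_jM_{ij}\ell_j \tag{4}$$
*satisfies $\mathbb E(\mathcal L_i(\hat w_i)-\ell_i)^2=O(1/d)$ for every $i$. Moreover, $\|\mathbb E\hat w-\mathbf H\theta\|=O(d^{-1/2})$.*

The covariances need not commute, and the graph need not be strongly connected.

For isotropic features, the theorem has a probabilistic form. Consider a continuous-time walk that jumps from $i$ to $j$ at rate $\alpha_{ij}$ and stops at rate $\kappa_i$ while at $i$. Let $F_{ij}$ be the probability that the walk started at $i$ visits $j$, so that $F_{ii}=1$.

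**Corollary 1.** *If in addition all $\Sigma_i=I$, then $\sum_jm_jF_{ij}=d$ for every $i$, and*
$$\ell_i=\sigma_i^2+\Big\|\sum_j\gamma_jF_{ij}\theta_j-\theta_i\Big\|^2+\sum_j\gamma_jF_{ij}^2\,\ell_j. \tag{5}$$
*Every agent in a closed class $\mathcal C$ has*
$$\ell_i\ge\frac{\Gamma_{\mathcal C}}{\Gamma_{\mathcal C}-1}\min_{j\in\mathcal C}\sigma_j^2 .$$

**Intuition.** Each agent's walk lasts just long enough to meet $d$ samples on average. The agent's mean model averages the tasks behind those samples. In particular, its own task receives weight exactly $m_i/d$, whatever the graph or the self-weight. The variance is governed by the samples that two independent walks both meet. No choice of weights prevents the risk from diverging as a closed class approaches $d$ samples from above.

### C. The optimal collaboration graph

The next result is not asymptotic. Recall that a connected electrical network with Laplacian $L^*$ has effective resistances $(\delta_i-\delta_j)^\top(L^*)^+(\delta_i-\delta_j)$, where the $\delta_i$ are the standard basis vectors.

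**Theorem 3.** *Let $\Sigma_i=I$ and $m_i\le d-2$ for all $i$, and let $\sum_im_i\ge d+2$. Put*
$$s_i=\frac{d\,\sigma_i^2}{d-m_i-1},\qquad \rho_{ij}=\|\theta_i-\theta_j\|^2+s_i+s_j\quad(i\ne j). \tag{6}$$
*Suppose that the $\rho_{ij}$ are the effective resistances of a connected network on $[N]$ with conductances $c_{ij}$. Then the undirected collaboration graph with these conductances minimizes $\mathbb E\mathcal L_i(\hat w_i)$ for every $i$ simultaneously, among all directed graphs satisfying Assumption 1. Up to positive rescaling of the rows of $L$, it is the only graph that does so.*

**Corollary 2.** *The resistance hypothesis holds whenever the numbers $\|\theta_i-\theta_j\|^2$ are path lengths between nodes of a weighted tree. In particular, if $\|\theta_i-\theta_j\|^2=\nu_i^2+\nu_j^2$ for $i\ne j$, then agent $i$'s optimal weights are*
$$\alpha_{ij}\ \propto\ \Big(\nu_j^2+\frac{d\,\sigma_j^2}{d-m_j-1}\Big)^{-1},\qquad j\ne i. \tag{7}$$

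Tree distances arise when tasks are formed by adding mutually orthogonal increments down a hierarchy of clusters. Formula (7) covers orthogonal deviations from one common task.

**Intuition.** For identical tasks and noise levels, (7) becomes $\alpha_{ij}\propto d-m_j-1$. The bound in [1] suggests favoring peers with larger datasets, and under exact refitting this advice reverses. Such a peer already exerts more influence, because it fixes more directions of its model. Its interpolator is also noisier in each of those directions, with variance $\sigma_j^2/(d-m_j-1)$.

### D. The benefit of direction on a sparse network

The optimal graph in Theorem 3 is undirected, but it may use every link. Suppose now that $N=n^2$ agents lie on an $n\times n$ torus and can contact only their four neighbors. Let all agents have $\Sigma_i=I$ and the same $\theta_i$, $\sigma_i=\sigma$ and $\gamma_i=\gamma$.

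**Theorem 4.** *(a) If each agent listens only to its northern and eastern neighbors, with equal weights, then*
$$\lim_{n\to\infty}(\ell_i-\sigma^2)=\frac{\sigma^2\omega}{1-\omega},\qquad \omega=\sqrt{\frac{\gamma}{2-\gamma}} .$$

*(b) For every $\Lambda\ge1$ there are $c,\gamma_0>0$ with the following property. If $\gamma\le\gamma_0$ and $n\ge2/\sqrt\gamma$, then every undirected graph whose conductances on the torus edges lie in $[1,\Lambda]$ has*
$$\frac1N\sum_i(\ell_i-\sigma^2)\ge\frac{c\,\sigma^2}{\log(1/\gamma)} .$$

Thus, deleting half of the messages on the two-way grid reduces the excess risk by a factor that is unbounded as $\gamma\to0$.

## V. Numerical Examples

The values below are evaluations of (5), not simulations. For identical isotropic agents on a vertex-transitive graph, (5) gives
$$\ell_i=\frac{\sigma^2}{1-\omega},\qquad\omega=\gamma\sum_jF_{ij}^2 .$$
For example, two agents who listen to each other, with $1/2<\gamma<1$, have $F_{12}=(1-\gamma)/\gamma$ and
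$$\ell_i=\frac{\sigma^2\gamma}{(1-\gamma)(2\gamma-1)} .$$
The pole at $\gamma=1$ is the usual interpolation peak. The pole at $\gamma=1/2$ is created by collaboration.

Table I compares large networks. The two-way grid uses the square-lattice Green function. There, $\mathsf K$ and $\mathsf E$ are the complete elliptic integrals, and the modulus $k$ solves $\gamma=\frac2\pi(1-k)\mathsf K(k)$.

**TABLE I. Excess risk divided by $\sigma^2$, as $N\to\infty$**

| Graph | $\omega$ | $\gamma=0.1$ | $\gamma=0.01$ | $\gamma=0.001$ |
|---|---|---|---|---|
| One-way ring | $1/(2-\gamma)$ | 1.111 | 1.010 | 1.001 |
| Two-way ring | $(1+\gamma^2)/2$ | 1.020 | 1.000 | 1.000 |
| Two-way grid | $\mathsf E(k)/((1+k)\mathsf K(k))$ | 0.305 | 0.155 | 0.109 |
| One-way grid | $\sqrt{\gamma/(2-\gamma)}$ | 0.298 | 0.076 | 0.023 |
| Complete | $\gamma$ | 0.111 | 0.010 | 0.001 |

Direction does not help on a ring, where two one-way walks follow the same path. It helps on the grid because the walks can separate.

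## VI. Conclusion

When agents refit their data exactly, the collaboration graph determines the part of each model that the local data leave free. We computed the resulting risk on directed graphs, identified the optimal graph for tasks with a resistance geometry, and showed that direction can be valuable without any heterogeneity.

The analysis assumes Gaussian linear models and a graph chosen independently of the training data. It remains open to describe the best graphs when (6) is not a resistance metric, and to learn the optimal conductances from the data used for refitting.

## Appendix

We outline the proof of Theorem 2. After whitening, (2) says that the error solves a linear system with one Lagrange multiplier per sample. Removing a sample expresses its multiplier as a prediction residual divided by a quadratic form. That form concentrates, which produces the rates $\kappa_i$. The residual has mean square close to the risk of the sample's owner, which produces (4). A single matrix inequality shows that both (3) and (4) are stable, even though $L$ is not symmetric. Part B below gives the full argument.

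---

Throughout the proofs, $Q_i$ is the orthogonal projector onto $\ker X_i$, and $V=\bigoplus_i\ker X_i\subset\mathbb R^{Nd}$. The columns of the block-diagonal matrix $U$ form an orthonormal basis of $V$. The matrix $J_i$ projects onto the $i$th block of $\mathbb R^{Nd}$.

### A. Proof of Theorem 1

For a closed class $\mathcal C$, let $R_{\mathcal C}$ be the span of its feature vectors. The iterates of its agents stay in $R_{\mathcal C}$. Hence, for $r\ge1$, the differences $w^{r+1}-w^r$ lie in
$$V_0=\{x\in V:\ x_i\in R_{\mathcal C}\text{ whenever }i\text{ belongs to a closed class }\mathcal C\}.$$
They evolve under the map $(\Phi x)_i=Q_i\sum_j\alpha_{ij}x_j$, which preserves $V_0$.

Suppose that $\Phi x=\lambda x$, with $|\lambda|\ge1$ and $x$ in the complexification of $V_0$. Choose $i$ maximizing $\|x_i\|$. Then
$$\|x_i\|\le\Big\|Q_i\sum_j\alpha_{ij}x_j\Big\|\le\Big\|\sum_j\alpha_{ij}x_j\Big\|\le\|x_i\|.$$
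Since balls are strictly convex and $\alpha_{ii}>0$, we get $x_j=x_i$ for every out-neighbor $j$. Repeating the argument, $x$ equals $x_i$ throughout some closed class $\mathcal C$. This common vector lies in $R_{\mathcal C}$ and is orthogonal to it, so $x=0$. Thus $\Phi$ has spectral radius less than one on $V_0$, which proves geometric convergence.

The fixed points of (1) are exactly the solutions of (2). In case (a), the pooled minimum-norm interpolator $w^*\in R_{\mathcal C}$ exists almost surely. Applying the preceding argument to the network $\mathcal C$ shows that the fixed vector $(\hat w_i-w^*)_{i\in\mathcal C}$ is zero. In case (b), every $R_{\mathcal C}$ equals $\mathbb R^d$. The difference of two solutions is then a fixed vector in $V_0=V$, and is zero. ∎

### B. Proofs of Theorem 2 and Corollary 1

Positive constants $c,C$ do not depend on $d$. We write $Z=O_*(t)$ if, for each finite $p$, $\|Z\|_{L^p}\le C_pt$ for all sufficiently large $d$. We write $Z=O_2(t)$ if this holds for $p=2$. By Hölder's inequality, $O_*$ bounds multiply, and the product of an $O_2(t)$ variable and an $O_*(t')$ variable has expectation $O(tt')$.

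**Lemma 1.** *Let $Z$ be an $n\times q$ matrix with independent centered Gaussian rows whose covariances lie between $cI$ and $CI$. If $(1+2\eta)q\le n\le Cq$ for a fixed $\eta>0$, then $\|Z\|=O_*(\sqrt q)$ and $1/s_{\min}(Z)=O_*(q^{-1/2})$.*

*Proof.* A constant-radius net and the Gaussian tail bound give $\Pr(\|Z\|>t\sqrt q)\le e^{-ct^2q}$ for $t\ge C$. For a unit vector $v$, the density bound gives $\Pr(\|Zv\|\le2t\sqrt q)\le(Ct)^n$. Using a $t^{1+\eta}$-net, we obtain for small $t$
$$\Pr(s_{\min}(Z)\le t\sqrt q)\le(3t^{-1-\eta})^q(Ct)^n+e^{-ct^{-2\eta}q}\le(C't^\eta)^q+e^{-ct^{-2\eta}q}.$$
Integrating these tails proves both claims. ∎

**Step 1: Change of variables.** On each class $\mathcal C$, let $\pi$ be the stationary distribution of the walk with rates $(\alpha_{ij})_{i,j\in\mathcal C}$. Define
$$S=\operatorname{diag}(\Sigma_i^{1/2}),\qquad B=S^{-1}\big(\operatorname{diag}(\pi)L\otimes I_d\big)S^{-1},\qquad e=S(\hat w-\theta),\qquad\beta=BS\theta .$$
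For a sample $a$ of agent $i$, let $z_a\in\mathbb R^{Nd}$ be its whitened feature vector, placed in block $i$. Thus $z_a\sim\mathcal N(0,J_i)$, and (2) becomes
$$z_a^\top e=\varepsilon_a\ \text{ for all }a,\qquad Be+\beta\in\operatorname{span}\{z_a\}. \tag{8}$$

The matrix $B$ is block triangular with respect to the classes. If $x$ is supported on $\mathcal C$ and $u=S^{-1}x$, then stationarity gives
$$x^\top Bx=\frac12\sum_{i,j\in\mathcal C}\pi_i\alpha_{ij}\|u_i-u_j\|^2+\sum_{i\in\mathcal C,\,j\notin\mathcal C}\pi_i\alpha_{ij}\|u_i\|^2\ \ge\ c\operatorname{dist}(x,\mathcal N_{\mathcal C})^2. \tag{9}$$
Here $\mathcal N_{\mathcal C}=\{(\Sigma_i^{1/2}v)_{i\in\mathcal C}:v\in\mathbb R^d\}$ if $\mathcal C$ is closed, and $\mathcal N_{\mathcal C}=\{0\}$ otherwise. Both $B_{\mathcal{CC}}$ and its transpose vanish on $\mathcal N_{\mathcal C}$.

Put $k_i=\pi_i\kappa_i$, $D=\sum_ik_iJ_i$ and $\bar G=(B+D)^{-1}$. By (9) and triangularity, $\bar G$ exists, and its norm is bounded when the $k_i$ are bounded below. Substitution gives $\bar GD=S\mathbf HS^{-1}$. Hence (3) reads $k_i\operatorname{tr}\bar G_{ii}=m_i$, and
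$$\bar e:=-\bar G\beta=S(\mathbf H\theta-\theta),\qquad M_{ij}=\frac{k_j^2}{m_j}\|\bar G_{ij}\|_F^2. \tag{10}$$

**Step 2: Moment bounds.** Let the block-diagonal matrix $\tilde U$ have orthonormal columns spanning $SV=\{z_a\}^\perp$, and put
$$G=\tilde U(\tilde U^\top B\tilde U)^{-1}\tilde U^\top .$$
To see that the inverse exists and to bound it, let $u\in V$ be supported on a closed class $\mathcal C$. Write $u_i=\bar u+h_i$, where $\bar u$ is the average over $\mathcal C$. Then $X_i\bar u=-X_ih_i$. If $X_{\mathcal C}$ is the stacked data matrix, it follows that
$$\|u\|\le\Big(1+\sqrt N\,\frac{\|X_{\mathcal C}\|}{s_{\min}(X_{\mathcal C})}\Big)\|h\|. \tag{11}$$
By (9), Assumption 1 and Lemma 1, there is a random $\mu>0$ with $1/\mu=O_*(1)$ such that $x^\top Bx\ge\mu\|x\|^2$ for all $x\in SV$ supported on a single class. Triangularity now gives $\|G\|=O_*(1)$.

Let $e^0$ be the minimum-norm solution of the constraints $z_a^\top e^0=\varepsilon_a$. Lemma 1, applied to the transposed whitened data matrices, gives $\|e^0\|=O_*(1)$. Since $e=e^0-G(Be^0+\beta)$ and $e^0$ is linear in the noise,
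$$\|e\|=O_*(1),\qquad \mathbb Ee=-(\mathbb EG)\beta. \tag{12}$$

**Step 3: Removing one sample.** Let $G_a$ and $e_a$ denote $G$ and $e$ computed without sample $a$, which belongs to agent $i$. They satisfy the same bounds and are independent of $(z_a,\varepsilon_a)$. Put
$$\tau_a=z_a^\top G_az_a=O_*(d),\qquad \xi_a=\varepsilon_a-z_a^\top e_a=O_*(1).$$

We first bound $\tau_a$ from below. Let $\mathcal C$ be the class of $i$, let $x=(G_a)_{\mathcal{CC}}z_a$, and let $Q$ project onto the orthogonal complement of the remaining samples. By triangularity, $Qx=x$ and $QB_{\mathcal{CC}}x=Qz_a$. With $\mu_a$ the coercivity constant for the remaining samples,
$$\tau_a=x^\top B_{\mathcal{CC}}x\ge\mu_a\|Qz_a\|^2/\|B\|^2 .$$
Since $\|Qz_a\|^2\sim\chi^2_{d-m_i+1}$, we have $\tau_a>0$ and $1/\tau_a=O_*(1/d)$.

The vector $Gv$ is characterized by $Gv\in SV$ and $BGv-v\perp SV$. Checking these conditions and (8) gives
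$$G=G_a-\frac{G_az_az_a^\top G_a}{\tau_a},\qquad e=e_a+\frac{\xi_a}{\tau_a}G_az_a. \tag{13}$$
The $z_a$ are linearly independent. Reading off the coefficient of each $z_a$ from (13) therefore yields
$$I-BG=\sum_a\frac{z_az_a^\top G_a}{\tau_a},\qquad Be+\beta=\sum_a\frac{\xi_a}{\tau_a}z_a. \tag{14}$$

We use the Efron–Stein inequality in the form $\operatorname{Var}f\le\sum_a\mathbb E(f-f_a)^2$, where $f_a$ does not depend on sample $a$. For a deterministic $Y$ of bounded norm, (13) gives $\operatorname{tr}Y(G-G_a)=O_*(1)$. Hence $\operatorname{Var}\operatorname{tr}(YG)=O(d)$. Combining this with the variance bound for a Gaussian quadratic form, we get
$$z_a^\top YG_az_a=\operatorname{tr}(J_iY\,\mathbb EG)+O_2(\sqrt d). \tag{15}$$

In particular, $\tau_a=t_i+O_2(\sqrt d)$, where $t_i=\operatorname{tr}(J_i\mathbb EG)$. Since $\mathbb E\tau_a\ge1/\mathbb E(1/\tau_a)$, we have $cd\le t_i\le Cd$. Define $\hat k_i=m_i/t_i\in[c,C]$ and $\hat D=\sum_i\hat k_iJ_i$. For deterministic unit vectors $u,v$,
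$$\mathbb E\frac{(u^\top z_a)(z_a^\top G_av)}{\tau_a}=\frac{u^\top J_i(\mathbb EG)v}{t_i}+O(d^{-3/2}).$$
Here we replaced $\tau_a$ by $t_i$, integrated over $z_a$, and used $u^\top J_i(G-G_a)v=O_*(1/d)$. Summing in (14) gives
$$\|\mathbb EG-(B+\hat D)^{-1}\|=O(d^{-1/2}). \tag{16}$$
Thus $\hat k$ solves the equations $k_i\operatorname{tr}\bar G_{ii}=m_i$ up to an error $O(\sqrt d)$.

**Step 4: Stability.** Fix a class $\mathcal C$, restrict all matrices to it, and let $k$ range over a compact subset of $(0,\infty)^N$. Put
$$E=D^{-1/2}B_{\mathcal{CC}}D^{-1/2},\qquad T=(I+E)^{-1},\qquad\mathcal N=D^{1/2}\mathcal N_{\mathcal C}.$$
Let $x$ be supported on block $i$, and let $v=Tx$. Then
$$x^\top Tx-\|Tx\|^2=v^\top Ev\ge c\operatorname{dist}(v,\mathcal N)^2\ge c'\operatorname{dist}(x,\mathcal N)^2\ge c''\|x\|^2 .$$
The first inequality is (9). The second holds because $I+E$ is bounded and fixes $\mathcal N$ pointwise. For the third, a closed class has at least two agents, and all blocks of a vector in $\mathcal N$ have comparable norms.

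The same argument applies to $T^\top$. Summing over an orthonormal basis of block $i$ gives
$$\max\Big\{\sum_{j\in\mathcal C}\|T_{ij}\|_F^2,\ \sum_{j\in\mathcal C}\|T_{ji}\|_F^2\Big\}\le\operatorname{tr}T_{ii}-cd. \tag{17}$$

Consider $\psi=\log\det(B+D)-\sum_im_i\log k_i$ as a function of $(\log k_i)_i$. Its gradient has entries $k_i\operatorname{tr}\bar G_{ii}-m_i$. It is a sum over the classes, and within a class its Hessian has entries
$$\mathbb 1_{\{i=j\}}\operatorname{tr}T_{ii}-\operatorname{tr}(T_{ij}T_{ji}).$$
We have $|\operatorname{tr}(T_{ij}T_{ji})|\le\frac12(\|T_{ij}\|_F^2+\|T_{ji}\|_F^2)$. By (17) and diagonal dominance, the Hessian is at least $cdI$ on each compact set. Thus $\psi$ is strictly convex. Its gradient at $\hat k$ is $O(\sqrt d)$, so it has a unique critical point $k$, and $\|k-\hat k\|=O(d^{-1/2})$. This proves the assertion about (3).

From now on we use this $k$. By (12) and (16),
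$$\|\mathbb EG-\bar G\|=O(d^{-1/2}),\qquad\|\mathbb Ee-\bar e\|=O(d^{-1/2}), \tag{18}$$
which proves the assertion about $\mathbb E\hat w$.

Within a class, $T_{ij}=\sqrt{k_ik_j}\,\bar G_{ij}$ and $\operatorname{tr}T_{ii}=m_i$. Hence (10) and (17) give
$$\sum_{j\in\mathcal C}M_{ij}\frac{\gamma_j}{k_j}\le(1-c)\frac{\gamma_i}{k_i},\qquad i\in\mathcal C .$$
The matrix $M$ is nonnegative and block triangular, with bounded entries. Its spectral radius is therefore at most $1-c$, and $\|(I-M)^{-1}\|=O(1)$.

**Step 5: The risk.** Let $\bar\ell_j=\mathbb E\mathcal L_j(\hat w_j)=\sigma_j^2+\mathbb E\|J_je\|^2$. For a bounded deterministic $Y$, (13) and (14) give
$$e^\top Y(Be+\beta)=\sum_a\Big[\frac{\xi_a\,e_a^\top Yz_a}{\tau_a}+\frac{\xi_a^2\,z_a^\top Y^\top G_az_a}{\tau_a^2}\Big].$$
Let $a$ belong to agent $j$. Since $\|e-e_a\|=O_*(d^{-1/2})$, integration over $(z_a,\varepsilon_a)$ gives
$$\mathbb E[\xi_a\,e_a^\top Yz_a]=-\mathbb E[e^\top YJ_je]+O(d^{-1/2}),\qquad\mathbb E\xi_a^2=\bar\ell_j+O(d^{-1/2}).$$
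By (15) and (18), the expectation of the $a$th summand is
$$-\frac{\mathbb E[e^\top YJ_je]}{t_j}+\frac{\bar\ell_j\operatorname{tr}(J_jY^\top\bar G)}{t_j^2}+O(d^{-3/2}).$$
Summing, and using $m_j/t_j=k_j+O(d^{-1/2})$, we obtain
$$\mathbb E\big[e^\top Y((B+D)e+\beta)\big]=\sum_j\frac{k_j^2}{m_j}\operatorname{tr}(J_jY^\top\bar G)\,\bar\ell_j+O(d^{-1/2}).$$

Take $Y=J_i\bar G$. By (18), the left side is
$$\mathbb E[e^\top J_i(e-\bar e)]=\bar\ell_i-\sigma_i^2-b_i+O(d^{-1/2}).$$
The sum on the right is $(M\bar\ell)_i$. Step 4 therefore gives $\bar\ell=\ell+O(d^{-1/2})$.

Finally, (13) gives
$$\|J_ie\|^2-\|J_ie_a\|^2=\frac{2\xi_a}{\tau_a}e_a^\top J_iG_az_a+\frac{\xi_a^2}{\tau_a^2}\|J_iG_az_a\|^2=O_*(1/d).$$
By Efron–Stein, $\operatorname{Var}\mathcal L_i(\hat w_i)=O(1/d)$. This proves Theorem 2. ∎

**Proof of Corollary 1.** Here $\mathbf H=H\otimes I_d$, where $H=(L+K)^{-1}K$ and $K=\operatorname{diag}(\kappa)$. Conditioning on the first transition shows that $H_{ij}$ is the probability that the walk from $i$ stops at $j$. By the Markov property and (3),
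$$H_{ij}=F_{ij}H_{jj}=\gamma_jF_{ij}.$$
The rows of $H$ sum to one, and $M_{ij}=H_{ij}^2/\gamma_j$. This proves the first two claims.

In a closed class, Cauchy–Schwarz gives $\sum_{j\in\mathcal C}\gamma_jF_{ij}^2\ge1/\Gamma_{\mathcal C}$. Applying (5) to the agent with the smallest $\ell_i$ in $\mathcal C$ proves the last claim. ∎

### C. Proofs of Theorem 3 and Corollary 2

Let $L^*$ be the Laplacian of the network, and let
$$W=(\theta_i^\top\theta_j)_{i,j}+\operatorname{diag}(s)\succ0 .$$
Bold letters denote Kronecker products with $I_d$. By (6), the quadratic forms of $W$ and $(L^*)^+$ agree on all vectors $\delta_i-\delta_j$. By polarization, their bilinear forms agree on $\mathbf 1^\perp$. Hence, for some vector $p$,
$$WL^*=I-\mathbf 1p^\top. \tag{19}$$

**Reduction to linear prediction.** Replace every $\theta_i$ by $O\theta_i$, where $O$ is a single independent, uniformly random orthogonal matrix. By rotational invariance, the expected risks do not change. Put
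$$\eta_i=X_i^+\varepsilon_i,\qquad v_i=O\theta_i+\eta_i+Q_ig_i,$$
where the $g_i\sim\mathcal N(0,s_iI/d)$ are independent auxiliary vectors.

The row space of $X_i$ is independent of its singular values, and $\mathbb E\operatorname{tr}(X_iX_i^\top)^{-1}=m_i/(d-m_i-1)$. Rotational invariance within that row space gives $\mathbb E[\eta_i\eta_i^\top\mid V]=s_i(I-Q_i)/d$. Consequently,
$$\mathbb E[vv^\top\mid V]=\mathbf W/d .$$

Take any graph satisfying Assumption 1. By Theorem 1(b), $U^\top\mathbf LU$ is invertible. Since $X_iv_i=y_i$, equation (2) gives
$$v-\hat w=Yv,\qquad Y=U(U^\top\mathbf LU)^{-1}U^\top\mathbf L .$$
The vector $O\theta_i+\eta_i-\hat w_i$ lies in $\ker X_i$, so it is orthogonal to $\eta_i$. It also does not depend on $g_i$. Therefore
$$\mathbb E\mathcal L_i(\hat w_i)=\sigma_i^2+\mathbb E\|\eta_i\|^2-\mathbb E\|Q_ig_i\|^2+\frac1d\,\mathbb E\operatorname{tr}(J_iY\mathbf WY^\top). \tag{20}$$
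Only the last term depends on the graph.

**Optimality.** Row scaling does not change $Y$. The proposed graph thus has $Y^*=G^*\mathbf L^*$, where $G^*=U(U^\top\mathbf L^*U)^{-1}U^\top$. Both $Y$ and $Y^*$ fix $V$ pointwise and annihilate all vectors $\mathbf 1\otimes u$. By (19),
$$(Y-Y^*)\mathbf WY^{*\top}=(Y-Y^*)\big((I-\mathbf 1p^\top)\otimes I_d\big)G^*=0 .$$
Also $L^*WL^*=L^*$, so $Y^*\mathbf WY^{*\top}=G^*$. It follows that
$$Y\mathbf WY^\top=G^*+(Y-Y^*)\mathbf W(Y-Y^*)^\top\succeq G^*. \tag{21}$$
With (20), this proves optimality for every agent.

**Uniqueness.** We first check that the optimal risks are finite. Let $X$ be the stacked data matrix. Inequality (11) bounds $\|G^*\|$ by a constant times $\|X\|_F^2\operatorname{tr}(X^\top X)^{-1}$. This variable depends only on $X/\|X\|_F$, which is independent of $\|X\|_F$. Its mean is therefore finite, because $\mathbb E\operatorname{tr}(X^\top X)^{-1}<\infty$ when $X$ has at least $d+2$ rows.

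If another graph is optimal for every agent, then (20) and (21) force $Y=Y^*$ almost surely. Taking ranges of the transposes gives $\mathbf L^\top V=\mathbf L^*V$.

Fix $i$. Since $L^\top\delta_i\perp\mathbf 1$, we can write $L^\top\delta_i=L^*a$ for a deterministic vector $a$ with $a_i=0$. For every $u\in\ker X_i$, we then have $\mathbf L^*(a\otimes u)\in\mathbf L^*V$. Hence $a\otimes u-\mathbf 1\otimes u'\in V$ for some $u'$. This means that
$$u'\in\ker X_i,\qquad a_jX_ju=X_ju'\quad(j\ne i).$$
So the subspace $\{(X_ju)_{j\ne i}:u\in\ker X_i\}$ is invariant under $\operatorname{diag}(a_jI_{m_j})_{j\ne i}$.

This subspace is uniformly distributed, and its dimension $d-m_i$ is positive and smaller than the ambient dimension $\sum_{j\ne i}m_j$. Invariance under a fixed nonscalar matrix is a proper algebraic condition on such a subspace, and has probability zero. Thus the $a_j$ with $j\ne i$ are equal, and row $i$ of $L$ is a multiple of row $i$ of $L^*$. The multiple is positive, because Assumption 1 forces $L_{ii}>0$. ∎

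**Proof of Corollary 2.** Regard the tree's edge lengths as resistances, contracting edges of length zero. For each agent $i$, attach a new terminal to its tree node through a resistor $s_i$. The effective resistances between terminals are the $\rho_{ij}$. The Schur complement of a connected Laplacian onto a set of terminals is a connected Laplacian with the same effective resistances between them [18]. This gives the required network.

For a star with leg conductances $c_j=(\nu_j^2+s_j)^{-1}$, eliminating the center gives $c_{ij}=c_ic_j/\sum_lc_l$, which is (7). ∎

### D. Proof of Theorem 4

**(a)** Rescale the rows of $L$ so that it is translation invariant. By uniqueness, all $\kappa_i$ are equal. The walk therefore takes each further step with a fixed probability $q_n$.

By Corollary 1, the walk visits $1/\gamma$ distinct sites on average. Its first $n$ positions are distinct, so
$$\sum_{t<n}q_n^t\le\frac1\gamma\le\sum_{t\ge0}q_n^t .$$
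Hence $q_n\to1-\gamma$.

The sum $\sum_jF_{ij}^2$ is the expected number of sites visited by both of two independent walks from $i$. For large $n$, their lifetimes have uniformly geometric tails, so this expectation converges to its value on $\mathbb Z^2$. There, a common site must be reached after the same number of steps. Two walks that both take $t$ steps are then at the same site with probability $\binom{2t}{t}4^{-t}$. Thus
$$\gamma\sum_jF_{ij}^2\ \longrightarrow\ \gamma\sum_{t\ge0}(1-\gamma)^{2t}\binom{2t}{t}4^{-t}=\sqrt{\frac{\gamma}{2-\gamma}} .$$
The bias in (5) is zero and all $\ell_i$ are equal, which proves (a).

**(b)** Constants now depend only on $\Lambda$. By row scaling, we may take $L$ to be the symmetric Laplacian of the conductances. Put $G=(L+K)^{-1}\in\mathbb R^{N\times N}$. Then
$$\kappa_iG_{ii}=\gamma,\qquad F_{ij}=G_{ij}/G_{jj}.$$

We first bound $\operatorname{tr}G^2$ from below. The torus Laplacian $L_0$ with unit conductances has eigenvalues $4\sin^2(\pi a/n)+4\sin^2(\pi b/n)$. For every $t\in(0,1]$, at least $Nt/81$ of them are at most $t$, as one sees by taking $0\le a,b\le n\sqrt t/9$. If all $\kappa_i\le k\le1$, then $G\succeq(\Lambda L_0+kI)^{-1}$. The latter matrix has a constant diagonal, so
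$$G_{ii}\ge\frac1{81}\int_0^1\frac{dt}{\Lambda t+k}\ge c\log\frac1k,\qquad\operatorname{tr}G^2\ge\frac{cN}{k}. \tag{22}$$
Since $G_{ii}\ge1/(4\Lambda+\kappa_i)$, we have $\kappa_i\le8\Lambda\gamma$ when $\gamma\le1/2$. For small $\gamma$, the first bound in (22) improves this to $\kappa_i\le C\gamma/\log(1/\gamma)$. The second bound then gives
$$\operatorname{tr}G^2\ge\frac{cN\log(1/\gamma)}{\gamma}. \tag{23}$$

Next we bound $G_{ii}$ from above. Take a square of $\lceil2/\sqrt\gamma\rceil^2$ sites containing $i$. Effective resistances in an $h\times h$ grid with unit conductances are $O(\log h)$, and adding conductance cannot increase them [19, Ch. 2]. Thus, for every $j$ in the square,
$$G_{ii}+G_{jj}-2G_{ij}\le(\delta_i-\delta_j)^\top L^+(\delta_i-\delta_j)\le R:=C\log(1/\gamma).$$
Since $G_{ij}\le\min(G_{ii},G_{jj})$, both $G_{ii}-G_{ij}$ and $G_{jj}-G_{ij}$ are at most $R$. If $G_{ii}\ge2R$, then $G_{ij}\ge R$ and $F_{ij}\ge1/2$ throughout the square. This would give $\gamma\sum_jF_{ij}\ge2$, contradicting Corollary 1. Hence $G_{ii}<2R$ for every $i$.

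Finally, (5), the bound $\ell_j\ge\sigma^2$ and (23) give
$$\frac1N\sum_i(\ell_i-\sigma^2)\ge\frac{\sigma^2\gamma}{N}\sum_{i,j}\frac{G_{ij}^2}{G_{jj}^2}\ge\frac{\sigma^2\gamma\operatorname{tr}G^2}{4NR^2}\ge\frac{c\,\sigma^2}{\log(1/\gamma)} .\qquad∎$$
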